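# SEMIDEFINITE REPRESENTABILITY OF SPARSE LAURENT POLYNOMIALS WITH MATRIX COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace of a positive integer power of a positive semidefinite $n\times n$ matrix can be represented with linear matrix inequalities whose dimension does not depend on the exponent. The same is true of the nonnegativity, on the positive half-line, of a scalar Laurent polynomial with a given number of terms. We show that this property is lost as soon as the coefficients are $2\times2$ matrices. For every $d\ge2$, we give at most fifteen exponents between $0$ and $3d$, and consider the $n\times n$ matrix polynomials with these exponents that are positive semidefinite on the positive half-line. For $n\geq 2$, every exact semidefinite representation of this cone contains a linear matrix inequality of dimension at least $\lfloor n/2\rfloor(d-1)/8$. The classical dense representation is therefore optimal for these exponents, up to a constant factor. When $n\ge8$, the five exponents $0,1,2,d,2d$ already force a dimension of order $nd$. We also obtain a lower bound of order $nd$ for matrix sextics on infinite subsets of irreducible plane curves of degree $d$.

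**Key words.** Semidefinite optimization, sparse polynomial, matrix polynomial, semidefinite extension degree.

**AMS subject classifications.** 90C22, 14P10, 15A54.

## 1. Introduction

The cost of solving a semidefinite optimization problem depends heavily on the dimension of its largest linear matrix inequality (LMI). When a constraint is described by a few numbers, one hopes to model it with small LMIs. Constraints that involve few powers of a variable, possibly of very high degree, are a basic case of this question.

We denote by $\mathbf S^n$ the space of real symmetric $n\times n$ matrices and by $\mathbf S^n_+$ its positive semidefinite cone. We write $X\succeq0$ when $X\in\mathbf S^n_+$, and $(u;v)$ for the concatenation of two column vectors. Vectors and matrices carry the Euclidean and the Frobenius norm respectively.

**DEFINITION 1.1.** *Let $Q$ be a convex subset of a finite-dimensional real vector space $E$. A* semidefinite representation *of $Q$ with LMIs of dimensions $m_1,\dots,m_N$ consists of an affine subspace $L\subseteq E\times\mathbf R^p$ and of affine maps $\mathcal A_i:L\to\mathbf S^{m_i}$ such that*
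$$z\in Q\iff\exists w:\ (z,w)\in L\ \text{ and }\ \mathcal A_i(z,w)\succeq0\ \text{ for }1\le i\le N.$$
*The* semidefinite extension degree *$\operatorname{sxdeg}(Q)$ is the least value of $\max_i m_i$ over all such representations, or $\infty$ if there is none.*

The calculus of semidefinite representations is developed in [4], and the extension degree was introduced by Averkov [1]. It does not increase under linear images or linear preimages. It puts no limit on the number of LMIs or of auxiliary variables. A lower bound on it is in particular a lower bound on the total size $m_1+\dots+m_N$.

For traces of powers [3] and for sparse scalar polynomials in one variable [2], the dimension of the LMIs can be kept independent of the degree. We prove that this is impossible in general for sparse polynomials with matrix coefficients. For every $n\ge2$ and suitable sets of fifteen exponents, the extension degree is proportional to the product of $n$ and the degree, as if all the intermediate powers were present.

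## 2. Semidefinite representability of weighted power traces

Let $A\subset\mathbf Z$ be finite. We study the cone
$$\mathcal P_n(A):=\Big\{P(t)=\sum_{k\in A}P_kt^k:\ P_k\in\mathbf S^n,\ P(t)\succeq0\text{ for all }t>0\Big\}.$$
It describes an LMI that must hold for all values of one parameter. Translating $A$ gives a linearly isomorphic cone. When the elements of $A$ are positive,
$$P\in\mathcal P_n(A)\iff\sum_{k\in A}\operatorname{tr}(P_kX^k)\ge0\ \text{ for all }X\in\mathbf S^n_+.\tag{1}$$
One implication follows by diagonalizing $X$, and the other by taking $X$ of rank one.

If $A\subseteq\{0,\dots,D\}$, every $P\in\mathcal P_n(A)$ can be written as $H_0^TH_0+tH_1^TH_1$, where $H_0,H_1$ are matrix polynomials of degree at most $D/2$ (see [5]). The two Gram matrices give a representation with two LMIs, so that
$$\operatorname{sxdeg}\mathcal P_n(A)\le n(\lfloor D/2\rfloor+1).\tag{2}$$
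This representation ignores the sparsity of $A$.

Much smaller LMIs are available for scalar coefficients. Baes [3] represents $X\mapsto\operatorname{tr}(X^k)$ with $\mathcal O(\log k)$ LMIs of dimension $2n$, and hence also nonnegative combinations of such functions. Sagnol [11] and Fawzi and Saunderson [9] obtain similar sizes for matrix geometric means. For coefficients of arbitrary signs, Averkov and Scheiderer [2] prove that
$$\operatorname{sxdeg}\mathcal P_1(A)\le\lceil|A|/2\rceil,\tag{3}$$
and they ask for similar results in several variables.

These results suggest that $\operatorname{sxdeg}\mathcal P_n(A)$ should be bounded in terms of $n$ and $|A|$. We show that (2) gives the correct order instead.

**THEOREM 2.1.** *Let $d\ge2$ and*
$$A_d:=\{0,\dots,5\}\cup\{d,\dots,d+4\}\cup\{2d,2d+1,2d+2\}\cup\{3d\}.$$
*For every $n\ge2$,*
$$\Big\lfloor\frac n2\Big\rfloor\frac{d-1}{8}\ \le\ \operatorname{sxdeg}\mathcal P_n(A_d)\ \le\ \frac{n(3d+2)}2 .$$

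**THEOREM 2.2.** *Let $d\ge2$ and $B_d:=\{0,1,2,d,2d\}$. For every $n\ge8$,*
$$\Big\lfloor\frac n8\Big\rfloor\frac{d-1}{8}\ \le\ \operatorname{sxdeg}\mathcal P_n(B_d)\ \le\ n(d+1).$$

The upper bounds are instances of (2). The proofs will show that the lower bounds remain valid when the half-line is replaced by any infinite subset of it, such as a short interval.

By (3), LMIs of dimension $8$ suffice for $\mathcal P_1(A_d)$. In contrast, the cone $\mathcal P_2(A_d)$, which has dimension at most $45$, needs an LMI of dimension $(d-1)/8$ or more. Its elements can be viewed as the scalar polynomials $(u;1)^TP(t)(u;1)$ that are nonnegative on the half-plane $t>0$. Thus (3) has no analogue for polynomials in two variables that are quadratic in the second one, although a representation exists in that case.

Closed convex cones have the same extension degree as their duals [14, Proposition 1.7]. By (1), the bounds of Theorem 2.2 therefore hold for the closed convex cone generated by
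$$\{(X,X^2,X^3,X^{d+1},X^{2d+1}):X\in\mathbf S^n_+\}.$$
So the small LMIs of [3] do not extend from the traces of these powers to the powers themselves.

The lower bounds on extension degrees in [1, 6, 12] rest on the combinatorics of faces and are limited by the dimension of the set, which here does not grow with $d$. The algebraic bound of [8] concerns the total size, and grows as the square root of the logarithm of a degree. Our argument is also algebraic. From each LMI of dimension $m$, we construct a nonzero polynomial in two variables of degree at most $8m$. In effect, we then show that one of these polynomials vanishes to order $\lfloor n/2\rfloor$ along a curve of degree $d-1$.

## 3. Dimension of the linear matrix inequalities

In this section $T$ is a countably infinite set, $n\ge2$, and $r:=\lfloor n/2\rfloor$. Let $C$ be a convex cone in a finite-dimensional space of functions $T\to\mathbf S^n$. We call $C$ *admissible* if every $P\in C$ takes its values in $\mathbf S^n_+$, and $D^TPD\in C$ for every $P\in C$ and every constant invertible matrix $D$.

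In a finite-dimensional space of functions, finitely many evaluations determine an element. Hence pointwise bounded families are bounded, and pointwise limits remain in the space. We use these two facts repeatedly.

We first convert a representation into a sum of squares. The proof starts from the factorization argument of Gouveia, Parrilo and Thomas [10]. The idea of differentiating a semialgebraic choice of factors at a generic point comes from the non-representability proofs of Scheiderer [13] and Fawzi [7].

**LEMMA 3.1.** *Let $C$ be an admissible cone that has a representation with LMIs of dimensions $m_1,\dots,m_N$. There are vector spaces $\mathcal V_i$ of functions $T\to\mathbf R^{m_i\times n}$, with $\dim\mathcal V_i\le m_i$, such that every $P\in C$ can be written as*
$$P(t)=\sum_{i=1}^N\sum_{j=1}^{m_i}\Phi_{ij}(t)^T\Phi_{ij}(t),\qquad\Phi_{ij}\in\mathcal V_i .$$

*Proof.* We may assume that $L$ is the affine hull of the feasible set. The kernel of $\mathcal A_i$ at a relative interior point of this set is contained in its kernel at every feasible point, hence at every point of $L$. On the orthogonal complements of these kernels, the LMIs are strictly feasible. So strong duality holds, with dual attainment.

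For $t\in T$ and $u\in\mathbf R^{n-1}$, the functional $P\mapsto(u;1)^TP(t)(u;1)$ has infimum zero on $C$. By duality, there are $m_i\times m_i$ matrices $U_i(t,u)$ with
$$(u;1)^TP(t)(u;1)=\sum_i\operatorname{tr}\big(\mathcal A_i(P,w)\,U_i(t,u)U_i(t,u)^T\big)\quad\text{for all }(P,w)\in L.$$
For fixed $t$, this is an algebraic condition on $(u,U_1,\dots,U_N)$. We can therefore choose the maps $U_i(t,\cdot)$ to be semialgebraic, and thus differentiable outside a null set [15, Chapters 6 and 7]. As $T$ is countable, they are all differentiable at some point $u_0$.

Let $\mathcal U_i$ be the space of functions $(t,u)\mapsto U_i(t,u)^Tg$, where $g\in\mathbf R^{m_i}$. A positive semidefinite matrix $\mathcal A_i(P,w)$ is a sum of $m_i$ matrices $gg^T$. Hence every $P\in C$ satisfies
$$(u;1)^TP(t)(u;1)=\sum_{i,j}\|\varphi_{ij}(t,u)\|^2\quad\text{for some }\varphi_{ij}\in\mathcal U_i.\tag{4}$$
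We set
$$\mathcal V_i:=\big\{t\mapsto[\,\partial_u\varphi(t,u_0),\ \psi(t,u_0)\,]:\ \varphi,\psi\in\mathcal U_i,\ \varphi(\cdot,u_0)=0\big\}.$$
The rank-nullity theorem, applied to $\varphi\mapsto\varphi(\cdot,u_0)$, gives $\dim\mathcal V_i\le m_i$.

Fix $P\in C$ and $\theta>0$. There is an invertible $D$ with $D(u;1)=(u-u_0;\theta)$ for all $u$. Applying (4) to $D^TPD$ gives
$$(u-u_0;\theta)^TP(t)(u-u_0;\theta)=\sum_{i,j}\|\varphi^\theta_{ij}(t,u)\|^2.\tag{5}$$
This identity shows that both $\varphi_{ij}^\theta$ and $\varphi_{ij}^\theta(\cdot,u_0)/\theta$ remain bounded as $\theta\to0$. Along a subsequence, they converge to $\varphi_{ij}$ and $\psi_{ij}(\cdot,u_0)$ respectively, where $\varphi_{ij},\psi_{ij}\in\mathcal U_i$ and $\varphi_{ij}(\cdot,u_0)=0$. Let $\Phi_{ij}$ be the corresponding element of $\mathcal V_i$. Expanding in a basis of $\mathcal U_i$, we get for every $v\in\mathbf R^{n-1}$:
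$$\varphi^\theta_{ij}(t,u_0+\theta v)/\theta\ \longrightarrow\ \partial_u\varphi_{ij}(t,u_0)v+\psi_{ij}(t,u_0)=\Phi_{ij}(t)(v;1).$$
It remains to put $u=u_0+\theta v$ in (5), divide by $\theta^2$, and pass to the limit. ∎

We now construct the matrices that are hard to represent. For two functions $x>0$ and $y$ of $t$, and constants $M$ and $\varepsilon\in(0,1]$, consider the quadratic form
$$F_\varepsilon(u_1,u_2):=x(xu_1+y^2u_2)^2-2\varepsilon yu_2(xu_1+y^2u_2)-\varepsilon^2u_1u_2+M\varepsilon^3u_2^2.$$
Its matrix is
$$\begin{pmatrix}x^3&x^2y^2-\varepsilon xy-\varepsilon^2/2\\ x^2y^2-\varepsilon xy-\varepsilon^2/2&xy^4-2\varepsilon y^3+M\varepsilon^3\end{pmatrix}.\tag{6}$$
Completing the square gives
$$F_\varepsilon=x\Big(xu_1+\Big(y^2-\frac{\varepsilon y}{x}-\frac{\varepsilon^2}{2x^2}\Big)u_2\Big)^2+\varepsilon^3\Big(M-\frac y{x^2}-\frac{\varepsilon}{4x^3}\Big)u_2^2 .$$
Hence, if $1/x$ and $y/x^2$ are bounded, there is an $M$ independent of $\varepsilon$ for which
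$$F_\varepsilon(u_1,u_2)\ge\varepsilon^3u_2^2.\tag{7}$$
The form is nevertheless almost singular at every $t$, because
$$F_\varepsilon(\varepsilon y-xy^2,\ x^2)=\varepsilon^3(Mx^4-x^2y).\tag{8}$$

For $v\in\mathbf R^n$, let $v'$ consist of the first $r$ coordinates of $v$, and $v''$ of the next $r$. For a unit vector $e\in\mathbf R^r$, let $F^e_\varepsilon$ be the matrix of the form $v\mapsto F_\varepsilon(e^Tv',e^Tv'')$. We call $(x,y)$ a *test pair* for $C$ if $x>0$ on $T$ and, for some $M$, we have $F_\varepsilon^e\in C$ for all $\varepsilon\in(0,1]$ and all unit vectors $e$.

In the situation of Lemma 3.1, let $V_i$ be the space of functions formed by the first $r$ columns of the elements of $\mathcal V_i$. Define $W_i$ likewise with the next $r$ columns. Both spaces have dimension at most $m_i$.

**LEMMA 3.2.** *Let $(x,y)$ be a test pair for $C$, and let $e\in\mathbf R^r$ be a unit vector. There are functions $\alpha_{ij}:T\to\mathbf R^{m_i}$, for $1\le i\le N$ and $1\le j\le m_i$, such that $\alpha_{ij}e^T\in V_i$ and*
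$$\sum_{i,j}\|\alpha_{ij}(t)\|^2=x(t)^3\ \text{ for all }t\in T,\qquad y\,\alpha_{ij}e^T\in x^2W_i+xy^2V_i .$$

*Proof.* We apply Lemma 3.1 to $F^e_\varepsilon$. Each $\Phi_{ij}(t)$ vanishes on the kernel of $F^e_\varepsilon(t)$. Its first two blocks of columns thus have the form $\alpha^\varepsilon_{ij}(t)e^T$ and $\beta^\varepsilon_{ij}(t)e^T$, and
$$F_\varepsilon(u_1,u_2)=\sum_{i,j}\|u_1\alpha^\varepsilon_{ij}+u_2\beta^\varepsilon_{ij}\|^2.$$
The coefficient of $u_1^2$ gives $\sum\|\alpha^\varepsilon_{ij}\|^2=x^3$. So the $\alpha^\varepsilon_{ij}$ have limits $\alpha_{ij}$ along a sequence $\varepsilon\to0$. These limits satisfy the same identity, and $\alpha_{ij}e^T\in V_i$.

By (8), we have $(\varepsilon y-xy^2)\alpha^\varepsilon_{ij}+x^2\beta^\varepsilon_{ij}=\mathcal O(\varepsilon^{3/2})$ at every $t$. Dividing by $\varepsilon$, we see that $y\alpha_{ij}e^T$ is the pointwise limit of
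$$\varepsilon^{-1}\big(xy^2\alpha^\varepsilon_{ij}e^T-x^2\beta^\varepsilon_{ij}e^T\big).$$
These functions belong to the finite-dimensional space $x^2W_i+xy^2V_i$, and so does their limit. ∎

The test pair will depend on a parameter $c\in\mathbf R^2$, so that the last condition of Lemma 3.2 becomes a linear system with polynomial coefficients. The next lemma says that, near a general point of a curve of high degree, all but a few dimensions of its solution space come from polynomial families of solutions.

**LEMMA 3.3.** *Let $h\in\mathbf R[c_1,c_2]$ be irreducible. Let $G$ and $H$ be matrices over $\mathbf R[c_1,c_2]$ with the same number of rows. Assume that $G$ has $k$ columns and that every minor of $H$ has degree at most $\Delta$. Then there are integers $0\le s\le l\le k$ with $s\le\Delta/\deg h$, a polynomial $g$ not divisible by $h$, and polynomial vectors $a_1,\dots,a_k$ and $b_{s+1},\dots,b_l$, such that:*

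1. *$a_1(c),\dots,a_k(c)$ is a basis of $\mathbf R^k$ whenever $g(c)\ne0$;*
2. *$Ga_j=Hb_j$ identically for $s<j\le l$;*
3. *if $g(c)h(c)\ne0$ and $G(c)a$ lies in the range of $H(c)$, then $a$ lies in the span of $a_1(c),\dots,a_l(c)$.*

*Proof.* Let $O$ be the ring of rational functions whose denominator is not divisible by $h$. It is a discrete valuation ring with uniformizer $h$. Let $\tau$ be the rank of $H$. By the Smith normal form, the torsion of the $O$-module $\operatorname{coker}H$ has length equal to the least multiplicity of $h$ in a nonzero $\tau\times\tau$ minor of $H$. This length is at most $\Delta/\deg h$.

Let $\mathcal N$ be the module of those $a\in O^k$ for which $Ga=Hb$ has a solution $b$ with entries in $O$. By the elementary divisor theorem, $O^k$ has a basis $a_1,\dots,a_k$ such that $\mathcal N$ is generated by
$$h^{\nu_1}a_1,\ \dots,\ h^{\nu_s}a_s,\ a_{s+1},\ \dots,\ a_l,\qquad\text{with all }\nu_j\ge1.$$
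The matrix $G$ embeds $O^k/\mathcal N$ into $\operatorname{coker}H$. Comparing the torsion submodules, we get $s\le\nu_1+\dots+\nu_s\le\Delta/\deg h$. Property 2 holds by the definition of $\mathcal N$. After multiplication by units of $O$, all the vectors $a_j$ and $b_j$ are polynomial.

The vectors $Ga_{l+1},\dots,Ga_k$ are linearly independent over $\mathbf R(c_1,c_2)$ modulo the range of $H$. Otherwise, clearing denominators would give a nonzero element of $\mathcal N$ in the span of $a_{l+1},\dots,a_k$. So the matrix $[H,Ga_{l+1},\dots,Ga_k]$ has a nonzero minor of order $\tau+k-l$. We write it as $h^\nu g_0$, where $h$ does not divide $g_0$, and we set $g:=g_0\det[a_1,\dots,a_k]$.

Then $h$ does not divide $g$, and Property 1 holds. Since the rank of $H(c)$ never exceeds $\tau$, the above independence persists at every $c$ with $g(c)h(c)\ne0$. This gives Property 3. ∎

**PROPOSITION 3.1.** *Let $C$ be an admissible cone, let $h\in\mathbf R[c_1,c_2]$ be irreducible, and let $\gamma:T\to\mathbf R^2$ be injective with $h(\gamma(t))=0$ for all $t$. Set $y(t,c):=\gamma_1(t)-c_1$. For every $t$, let $x(t,c)$ be a polynomial of degree at most $2$ in $c$, with $x(t,\gamma(t))=0$.*

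*Assume that for every $t_0\in T$ and every sufficiently small $\eta>0$, the point $c=\gamma(t_0)-(0;\eta)$ satisfies $h(c)\ne0$, and $(x(\cdot,c),y(\cdot,c))$ is a test pair for $C$. Then*
$$\operatorname{sxdeg}(C)\ge\frac{r\deg h}{8}.$$

*Proof.* Suppose that $C$ has a representation with $8m_i<r\deg h$ for all $i$. We fix bases and norms on the spaces $V_i$ and $W_i$. For each $i$, consider the linear system
$$y(t,c)\,a(t)=x(t,c)^2\,b(t)+x(t,c)\,y(t,c)^2\,b'(t)\qquad(t\in T),\tag{9}$$
with unknowns $a,b'\in V_i$ and $b\in W_i$. Its rows are polynomial vectors in $c$ of bounded degree, so finitely many of them span all the others over $\mathbf R$. It can thus be written as $G(c)a=H(c)(b;b')$, where $H$ has at most $2m_i$ columns and entries of degree at most $4$. Lemma 3.3, with $\Delta=8m_i$, provides integers $s_i<r$ and $l_i$, a polynomial $g_i$, and polynomial maps $c\mapsto a_{ij}(c)\in V_i$.

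Coprime polynomials in two variables have finitely many common zeros. We can therefore fix $t_0\in T$ with $g_i(\gamma(t_0))\ne0$ for all $i$. For small $\eta>0$, put
$$c^\eta:=\gamma(t_0)-(0;\eta),\qquad\xi_\eta:=x(t_0,c^\eta).$$
Then $g_i(c^\eta)h(c^\eta)\neq0$, $y(t_0,c^\eta)=0$ and $\xi_\eta>0$. Moreover, $\xi_\eta\to0$ as $\eta\to0$.

First, we show that the polynomial families of solutions are small at $t_0$. For $s_i<j\le l_i$, the map $a_{ij}(c)$ solves (9) for all $c$, together with some polynomial maps $b(c)$ and $b'(c)$. Take $t=t_0$ in this identity. Evaluating it at $c^\eta$ gives $b(c^\eta)(t_0)=0$. Differentiating it with respect to $c_1$ at $c^\eta$ then gives
$$-a_{ij}(c^\eta)(t_0)=\xi_\eta^2\,\frac{\partial b}{\partial c_1}(c^\eta)(t_0).$$
Let $Z_i^\eta$ be the span of the $a_{ij}(c^\eta)$ for $s_i<j\le l_i$. These vectors remain linearly independent at $\eta=0$. Hence there is a constant $K$, independent of $i$ and $\eta$, with
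$$\|a(t_0)\|\le K\xi_\eta^2\,\|a\|\qquad\text{for all }a\in Z^\eta_i.\tag{10}$$

We now construct an element that violates (10). Fix $Nr$ unit vectors in $\mathbf R^r$, any $r$ of which are linearly independent. Let $\sigma>0$ be the least singular value of the $r\times r$ matrices that they form, and let $m:=m_1+\dots+m_N$.

For each of these vectors, apply Lemma 3.2 to the test pair at $c^\eta$, and keep one function $\alpha_{ij}$ with $\|\alpha_{ij}(t_0)\|^2\ge\xi_\eta^3/m$. Some index $i$ is selected at least $r$ times. After renaming, we have elements $\alpha_1e_1^T,\dots,\alpha_re_r^T$ of $V_i$ such that
$$\|\alpha_j(t_0)\|^2\ge\xi_\eta^3/m,\qquad\|\alpha_j(t)\|^2\le x(t,c^\eta)^3\quad\text{for all }t\in T.$$
Each of them is the component $a$ of a solution of (9) at $c^\eta$. By Property 3 of Lemma 3.3, they lie in a space in which $Z_i^\eta$ has codimension $s_i<r$. So there is a unit vector $\lambda\in\mathbf R^r$ with
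$$a:=\sum_{j=1}^r\lambda_j\alpha_je_j^T\in Z_i^\eta.$$
The upper bounds on $\|\alpha_j(t)\|$ show that $\|a\|$ remains bounded as $\eta\to0$. The lower bounds give
$$\|a(t_0)\|\ge\sigma\Big(\sum_j\lambda_j^2\|\alpha_j(t_0)\|^2\Big)^{1/2}\ge\frac{\sigma}{\sqrt m}\,\xi_\eta^{3/2}.$$
With (10), we obtain $\xi_\eta^{3/2}=\mathcal O(\xi_\eta^2)$. This is impossible, since $\xi_\eta$ is positive and tends to zero. ∎

## 4. Sparse polynomials and plane curves

It remains to choose the test pairs. On the half-line, $x$ is a perturbation of the gap between $t^d$ and one of its tangents.

*Proof of Theorem 2.1.* Let $T$ be any countably infinite set of positive reals, and let $C$ be the restriction of $\mathcal P_n(A_d)$ to $T$. This cone is admissible, and it is a linear image of $\mathcal P_n(A_d)$. We take
$$h(c):=c_2-c_1^{d-1},\qquad\gamma(t):=(t;t^{d-1}),$$
$$x(t,c):=t^d-c_2\big(dt-(d-1)c_1\big),\qquad y(t,c):=t-c_1.$$
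Then $h$ is irreducible of degree $d-1$, and $x(t,\gamma(t))=0$.

Let $c=\gamma(t_0)-(0;\eta)$ with $0<\eta<t_0^{d-1}$, and put $\theta:=1-\eta/t_0^{d-1}\in(0,1)$. We have $h(c)=-\eta\neq0$ and
$$x(t,c)=\theta\big(t^d-dt_0^{d-1}t+(d-1)t_0^d\big)+(1-\theta)t^d.$$
The first term is nonnegative on $[0,\infty)$ by convexity, and is positive at $0$. Thus $x(\cdot,c)$ is positive on $[0,\infty)$, and $(1+t)/x$ is bounded there. In particular, $1/x$ and $y/x^2$ are bounded, so (7) holds on the whole half-line for a suitable $M$.

Since $x$ is the sum of $t^d$ and an affine function, and $y$ is affine, all the exponents in (6) belong to $A_d$. Therefore $(x,y)$ is a test pair, and Proposition 3.1 gives the lower bound. ∎

To reduce the number of exponents to five, we let additional coordinates carry the powers of $t$.

*Proof of Theorem 2.2.* Here we set $r:=\lfloor n/8\rfloor$, and define $R(t):\mathbf R^{2r}\to\mathbf R^n$ by
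$$R(t)u:=(u;\,tu;\,t^2u;\,t^du;\,0).$$
Let $C$ be the cone of the functions $R^TPR$ on $T$, where $P\in\mathcal P_n(B_d)$. It is a linear image of $\mathcal P_n(B_d)$. It is an admissible cone of $2r\times2r$ matrices, because $R(t)D=\operatorname{diag}(D,D,D,D,I)R(t)$. By Proposition 3.1, it suffices to show that the pairs $(x,y)$ of the previous proof are test pairs for $C$. We keep the same constant $M$.

Fix $e$ and $\varepsilon$. For $v\in\mathbf R^n$, denote its first four blocks of length $2r$ by $v_0,\dots,v_3$. Let $p_k$ and $q_k$ be the scalar products of $e$ with the first and the second half of $v_k$. We define
$$\mu:=p_3-dc_2p_1+(d-1)c_1c_2p_0+q_2-2c_1q_1+c_1^2q_0,$$
$$\rho:=(p_1-tp_0;\ p_3-t^dp_0;\ q_1-tq_0;\ q_2-tq_1).$$
Then $\mu=x(p_0+\delta)+y^2q_0$, where
$$\delta:=\big(\rho_2-dc_2\rho_1+\rho_4+(t-2c_1)\rho_3\big)/x.$$
As $(1+t)/x$ is bounded, there is a constant $K$ such that $|\delta|\le K\|\rho\|$ for all $t>0$ and all $v$.

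Consider the quadratic form
$$v^TP(t)v:=x\mu^2-2\varepsilon yq_0\mu-\varepsilon^2p_0q_0+M\varepsilon^3q_0^2+K^2\|\rho\|^2.$$
The coefficients of $\mu$ do not depend on $t$, so the exponents of $P$ belong to $B_d$. By (7),
$$v^TP(t)v=F_\varepsilon(p_0+\delta,q_0)+\varepsilon^2\delta q_0+K^2\|\rho\|^2\ \ge\ \varepsilon^3q_0^2+\varepsilon^2\delta q_0+\delta^2\ \ge\ 0.$$
Hence $P\in\mathcal P_n(B_d)$. Finally, $\rho$ and $\delta$ vanish on the range of $R(t)$, so that $R^TPR=F_\varepsilon^e$. ∎

The argument is not specific to monomials. With another test pair, it detects the degree of any irreducible plane curve that has infinitely many real points.

**THEOREM 4.1.** *Let $h\in\mathbf R[c_1,c_2]$ be irreducible of degree $d\ge2$, and let $S$ be an infinite set of real zeros of $h$. For $n\ge2$, let $\mathcal Q_n(S)$ be the cone of symmetric $n\times n$ matrix polynomials in two variables, of degree at most $6$, that are positive semidefinite on $S$. Then*
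$$\operatorname{sxdeg}\mathcal Q_n(S)\ge\Big\lfloor\frac n2\Big\rfloor\frac d8.$$

*Proof.* We restrict $\mathcal Q_n(S)$ to a countably infinite set $T\subseteq S$, which gives an admissible cone. We take
$$\gamma(t):=t,\qquad x(t,c):=\|t-c\|^2,\qquad y(t,c):=t_1-c_1.$$
Being irreducible of degree at least $2$, the polynomial $h$ does not vanish identically on a vertical line. Hence $h(c)\ne0$ for $c=t_0-(0;\eta)$ and all small $\eta>0$. Such a point is at a positive distance from $S$. So $1/x$ and $|y|/x^2\le x^{-3/2}$ are bounded on $S$, and (7) holds there. The entries of (6) have degree at most $6$ in $t$. Thus $(x,y)$ is a test pair, and Proposition 3.1 applies. ∎

In particular, we obtain the same obstruction for matrix inequalities in the frequency domain.

**COROLLARY 4.1.** *Let $n,d\ge2$, and let $\Omega_d:=\{|i+jd|:i,j\in\mathbf Z,\ |i|+|j|\le6\}$, a set of at most $43$ frequencies. The cone of the functions $\sum_{k\in\Omega_d}P_k\cos(k\omega)$, with $P_k\in\mathbf S^n$, that are positive semidefinite for all real $\omega$ has extension degree at least $\lfloor n/2\rfloor d/8$.*

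*Proof.* The set $S:=\{(\cos\omega;\cos d\omega):\omega\in\mathbf R\}$ lies on the graph of the $d$-th Chebyshev polynomial, which is an irreducible curve of degree $d$. Substituting $(\cos\omega;\cos d\omega)$ into a polynomial of degree at most $6$ produces only frequencies in $\Omega_d$. So $\mathcal Q_n(S)$ is a linear preimage of the cone in the statement, and Theorem 4.1 applies. ∎

All these bounds concern exact representations and particular sets of exponents. They do not exclude small approximate representations. They also leave open the case of three or four exponents, and in particular that of the cone $\mathcal P_n(\{0,1,d\})$.

## REFERENCES

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM Journal on Applied Algebra and Geometry, 3 (2019), pp. 128–151.

[2] G. Averkov and C. Scheiderer, *Convex hulls of monomial curves, and a sparse positivstellensatz*, arXiv:2303.03826, 2023.

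[3] M. Baes, *Semidefinite representability of the trace of totally positive Laurent polynomial matrix functions*, Proceedings of ALGORITMY 2009, pp. 412–418.

[4] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[5] H. Dette and W. J. Studden, *Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$*, Linear Algebra and its Applications, 345 (2002), pp. 169–193.

[6] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Mathematical Programming, 175 (2019), pp. 109–118.

[7] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, Communications in Mathematical Physics, 386 (2021), pp. 1319–1335.

[8] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 126–139.

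[9] H. Fawzi and J. Saunderson, *Lieb's concavity theorem, matrix geometric means, and semidefinite optimization*, Linear Algebra and its Applications, 513 (2017), pp. 240–263.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research, 38 (2013), pp. 248–264.

[11] G. Sagnol, *On the semidefinite representation of real functions applied to symmetric matrices*, Linear Algebra and its Applications, 439 (2013), pp. 2829–2843.

[12] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM Journal on Optimization, 30 (2020), pp. 1033–1047.

[13] C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 26–44.

[14] C. Scheiderer, *Second-order cone representation for convex subsets of the plane*, arXiv:2004.04196, 2020.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
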